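# Exponential Free Lunches in Black Box Optimization – Few AND Gates, Long Function Values, and Randomly Weighted Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Droste, Jansen, and Wegener conjectured that a bound on the complexity of the objective function gives search heuristics only a small advantage on average, a "free appetizer". We show that for bounds on circuit size the advantage can be exponential. As in their work, only function evaluations are counted.

For the uniform distribution on the functions with $n$ input bits, $m$ output bits, and at most $s$ AND gates (XOR gates are free), poly$(n,m,s)$ evaluations suffice on average, whereas random search needs $\Omega(2^{\min\{n,m\}})$. If all gates are counted, we obtain poly$(m)$ against $\Omega(2^n)$, provided that $m\ge 20S\log S$, where $S=n+s+1\le 2^n$. The case of ordinary gate count with short function values remains open.

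Our main theorem is a converse of the Almost No Free Lunch theorem. Take any circuit with $s$ gates and give its nodes independent random weights of $2n+O(\log S)$ bits. One deterministic heuristic, which knows neither the circuit nor the weights, maximizes the weighted sum of the nodes with an expected number of $O(S^3\log^3S)$ evaluations. For polynomial size and logarithmic depth, weights of $O(\log^2 n)$ bits suffice for success with high probability.

## 1 Introduction

A black box heuristic learns about its objective function only by evaluating it. By the No Free Lunch (NFL) theorem of Wolpert and Macready (1997), all heuristics are equally good on the average over all functions. Almost none of these functions has a short description. The question that matters for general purpose optimization is therefore how much can be gained on the average over the *simple* functions.

Droste, Jansen, and Wegener (2000) made this question precise by restricting evaluation time, representation size, or Kolmogorov complexity. They observed that no average case results were known for such classes, even for the size bound $s(n)=n$. They conjectured that little more is available than the "free appetizer" they had found by inspecting tiny classes (Droste, Jansen, and Wegener (1999)). In support they proved the Almost No Free Lunch (ANFL) theorem: each heuristic fails on many slight modifications of any given function, and these modifications are hardly more complex than the function itself. The conjecture is informal, but it certainly excludes a gap between polynomial and exponential average runtime.

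Later work has been consistent with the conjecture. Schumacher, Vose, and Whitley (2001) and Igel and Toussaint (2004) characterized when NFL holds for all performance measures. Streeter (2003) showed that it fails for sufficiently bounded description length. These results do not say how much is gained. The closest quantitative result we know is due to Everitt, Lattimore, and Hutter (2014). For the universal distribution, which is based on Kolmogorov complexity, they proved that heuristics differ but that each needs expected time linear in the size of the search space. There the gain is a constant factor.

We show that size restrictions behave differently. Section 2 describes three scenarios, each of which contains the needle in a haystack functions. In Section 3 size is the number of AND gates. We prove a polynomial bound on the average runtime for every size bound and every number of output bits, and this refutes the conjecture. Section 4 refutes it for the ordinary gate count, including $s(n)=n$, when the function values are long.

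Sections 5 and 6 contain the main result. Objective functions in combinatorial optimization are often weighted sums of Boolean features. We let the features be the nodes of an arbitrary unknown circuit and prove that random weights of $2n+O(\log(n+s))$ bits make the function easy. No average over circuits is taken, so this is a smoothed analysis in the sense of Spielman and Teng (2004).

There is related work in learning theory. Amin, Kearns, and Syed (2011) characterize the worst case number of queries for maximization over a class. That number is exponential for our classes. Angluin, Aspnes, Chen, and Wu (2006) learn circuits using the stronger ability to set internal wires. The idea that intermediate results which contribute to the output can guide a learner appears in Allen-Zhu and Li (2020), for well-conditioned networks of very small depth, and in Abbe et al. (2021), for staircase polynomials. These are efficient algorithms for approximate learning. An approximation may miss the optimum, and we need exact identification of arbitrary circuits' weighted sums. In return, we bound only the number of evaluations and make no claim about the computation between them.

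## 2 Three Size Restricted Scenarios

Let $A=\{0,1\}^n$ with $n\ge2$. The aim is maximization. The *runtime* of a heuristic is the number of different points it queries up to and including the first optimal one. A heuristic is *blind* if it chooses its order of $A$, possibly at random, without regard to the answers. *Random search* uses a uniformly random order. Logarithms are to base 2. For a size bound $s\ge1$ we always write
$$S:=n+s+1 .$$
Strings of $m$ bits are identified with the integers $0,\dots,2^m-1$.

**Scenario 1 (Few AND Gates).** *The function is drawn uniformly from the set $F^\wedge_{n,m,s}$ of all $f:A\to\{0,1\}^m$ that can be computed from the variables and the constant 1 with at most $s$ binary AND gates and any number of XOR gates.*

This size measure is known as multiplicative complexity.

In the other two scenarios a *circuit* with $s$ gates is a sequence of *nodes* $g_1,\dots,g_S:A\to\{0,1\}$. The first $n+1$ nodes, called *initial*, are the constant 1 and the variables. They have depth 0. Each further node is a gate that applies one of the 16 binary Boolean operations to two earlier nodes. There are at most $(16S^2)^s$ circuits.

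**Scenario 2 (Few Gates).** *The function is drawn uniformly from the set $F_{n,m,s}$ of all $f:A\to\{0,1\}^m$ whose $m$ bits are nodes of one circuit with $s$ gates.*

The two size measures are polynomially related, since $F_{n,m,s}\subseteq F^\wedge_{n,m,s}\subseteq F_{n,m,s'}$ for some $s'=O(S(s+m))$. In both scenarios each function is counted once, however many circuits compute it. Both are thus instances of the size restricted scenario of Droste, Jansen, and Wegener (2000).

A random vector $w\in\mathbb R^S$ is *$W$-spread* if its coordinates are independent and none takes any value with probability more than $1/W$. An example is a fixed vector plus a uniform element of $\{0,\dots,W-1\}^S$.

**Scenario 3 (Randomly Weighted Circuit).** *An opponent chooses a circuit $C$ with $s$ gates and depth at most $\Delta$, and a $W$-spread distribution. The vector $w$ is drawn once, and the function is*
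$$f_{C,w}=w_1g_1+\dots+w_Sg_S .$$
*The heuristic knows only $n$, $s$, and $\Delta$.*

The choice $\Delta=s$ puts no restriction on the depth. If $s\ge n-1$ and $\Delta\ge\lceil\log n\rceil$, each of the three function classes contains a needle function for every point of $A$. Every heuristic then has worst case expected runtime at least $2^{n-1}$ on the class.

## 3 A Free Lunch Theorem for Circuits with Few AND Gates

We do not know what a typical member of $F^\wedge_{n,m,s}$ looks like. A symmetry of the class makes this unnecessary.

Let $B$ be a finite abelian group with an arbitrary total order. A function $\ell:A\to B$ is *affine* if $\ell(x)=c_0+\sum_i x_ic_i$ with $c_0,\dots,c_n\in B$. A class $F$ is *closed under affine shifts* if $f+\ell\in F$ for all $f\in F$ and all affine $\ell$.

**Theorem 1 (Free Lunch Theorem).** *Let $F$ be a nonempty class of functions $A\to B$ that is closed under affine shifts, and let $f$ be uniform in $F$.*

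*(a) Some randomized heuristic has expected runtime at most $4n\log|F|+n+2$.*

*(b) Every blind heuristic has expected runtime at least $\min\{2^n,|B|\}/40$.*

The proof combines the halving algorithm (see Littlestone (1988)) with an estimate of the kind used in min-wise hashing (Broder et al. (2000)). If $Z$ is a sum of pairwise independent indicators, then $E(Z^2)\le E(Z)+E(Z)^2$, and the Cauchy–Schwarz inequality gives
$$\Pr(Z=0)\le \frac1{1+E(Z)}. \tag{1}$$
To break ties, choose independent uniform numbers $\theta_x\in[0,1)$ for $x\in A$. Let $\operatorname{best}(g)$ be the optimal point of $g$ with the smallest $\theta_x$.

**Lemma 1.** *Let $g:A\to B$ be fixed and let $\ell$ be a uniform affine function, independent of $\theta$. The values of $g+\ell$ at any three different points are independent and uniform. For each $x\in A$,*
$$\Pr(\operatorname{best}(g+\ell)=x)\le n2^{-n}.$$

**Proof.** Complementing a variable permutes the affine functions, so we may assume that the three points are $0^n,y,z$. After exchanging $y$ and $z$ if necessary, there is an $i$ with $z_i=1$ and $y_i=0$. Choose $j$ with $y_j=1$. If all other coefficients are fixed, the map $(c_0,c_j,c_i)\mapsto(\ell(0^n),\ell(y),\ell(z))$ is triangular and bijective. This proves the first claim.

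Let $k_y$ be the number of elements of $B$ larger than $(g+\ell)(y)$, and put $v_y=(k_y+\theta_y)/|B|$. The $v_y$ are uniform on $[0,1)$, any three are independent, and $\operatorname{best}(g+\ell)$ minimizes $v$. Given $v_x=u$, apply (1) to the number of $y\ne x$ with $v_y<u$. This yields
$$\Pr(\operatorname{best}(g+\ell)=x)\le\int_0^1\frac{du}{1+(2^n-1)u}=\frac{n\ln2}{2^n-1}\le n2^{-n}.\qquad\square$$

**Proof of Theorem 1.** Let $F_0$ consist of the members of $F$ that are zero at $0^n$ and at the $n$ unit vectors. Each $f\in F$ has a unique representation $f=g+\ell$ with $g\in F_0$ and $\ell$ affine, and every such pair occurs. Hence $\ell$ is uniform and independent of $g$.

(a) The heuristic first queries these $n+1$ points. It then knows $\ell$, so each later query reveals a value of $g$. It chooses $\theta$ and independent uniform points $r_1,r_2,\dots$ of $A$.

In round $t$, let $V_t$ be the set of members of $F_0$ that agree with $g$ at $r_1,\dots,r_{t-1}$. Let $h_t(x)$ be the smallest among the most frequent values at $x$ of the members of $V_t$. The heuristic queries $\operatorname{best}(h_t+\ell)$ and then $r_t$.

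Put $X_t=\{x\mid h_t(x)\ne g(x)\}$. If $r_t\in X_t$, then $|V_{t+1}|\le|V_t|/2$. Since $g$ is never removed, this happens at most $\log|F|$ times. Therefore
$$\sum_t E(|X_t|)\,2^{-n}\le\log|F| .$$

Say that round $t$ fails if $\operatorname{best}(h_t+\ell)\neq\operatorname{best}(g+\ell)$. The two functions agree outside $X_t$, so in this case at least one of the two points lies in $X_t$. Now $g$, $h_t$, and $X_t$ are independent of $(\ell,\theta)$. By Lemma 1, the round fails with probability at most $2n2^{-n}E(|X_t|)$. The expected number of failing rounds is thus at most $2n\log|F|$. Each costs two queries, and the first other round begins with an optimal point.

(b) Fix $g$ and the order of the queries. Let $M=\min\{2^n,|B|\}$. Call a point *high* if its value is among the $\lceil4|B|2^{-n}\rceil$ largest elements of $B$. Each point is high with a probability between $4\cdot2^{-n}$ and $5/M$. By (1), the probability that no point is high is at most $1/5$. If some point is high, then all optimal points are high.

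The first $t$ queries therefore succeed with probability at most $1/5+5t/M$. For $t=\lfloor M/20\rfloor$ this is less than $1/2$, so the expected runtime is at least $(t+1)/2\ge M/40$. □

**Corollary 1.** *In Scenario 1, for all $n\ge2$, $m\ge1$, and $s\ge1$, some heuristic has average runtime at most $4nS(2s+m)+n+2$. Every blind heuristic has average runtime at least $2^{\min\{n,m\}}/40$.*

**Proof.** Take $B=\{0,1\}^m$ with bitwise XOR. An affine shift needs no AND gate. Each of the $2s$ inputs of AND gates and each of the $m$ outputs is the parity of a subset of at most $S$ signals. Hence $\log|F^\wedge_{n,m,s}|\le S(2s+m)$. □

For $s=m=n$ the two bounds are $O(n^3)$ and $\Omega(2^n)$.

## 4 A Free Lunch When All Gates Are Counted

The class $F_{n,m,s}$ need not be closed under affine shifts. If the function values are long, a counting argument can be used instead. In this section we assume $S\le 2^n$ and $m\ge20S\log S$.

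A *full set* is a set of $S$ different Boolean functions that are the nodes of a circuit with $s$ gates. The nodes of any circuit with $s$ gates lie in a full set: delete the repeated nodes, and then add gates that compute new functions. This is possible until all Boolean functions are present.

Let $c$ be the number of full sets. A function $f\in F_{n,m,s}$ has *defect* $k$ if there are exactly $S-k$ different functions among its $m$ bits. Put $\gamma=Se^{-m/S}$. The number of functions of defect $k$ is at most
$$c\binom Sk(S-k)^m\le cS^m\gamma^k .$$
The functions of defect 0 correspond bijectively to the pairs of a full set and a map from $\{1,\dots,m\}$ onto it. There are at least $cS^m(1-\gamma)$ of them.

With $\lambda=m/S$ we have $\lambda\ge 40$ and $S^5\le2^{\lambda/4}$, so
$$(12m)^4\gamma\le(12\lambda)^4\,2^{\lambda/4}e^{-\lambda}\le 1/2. \tag{2}$$
In particular, defect $k$ has probability at most $2\gamma^k$, and defect 0 has probability at least $1/2$. A function of defect 0 has all variables among its bits and is injective. Random search needs $(2^n+1)/2$ expected queries for it.

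We now describe a better heuristic. A *$k$-rule* is an assertion that a specified output bit equals the last gate of a specified circuit with $k+1$ gates. The inputs of this circuit may be the constant, the variables, and the output bits. For $k<S$ each gate chooses among at most $3m$ signals, so the number of $k$-rules is at most
$$R_k=m(12m)^{2k+2}.$$
Whether $f$ satisfies a rule at $x$ depends only on $x$ and $f(x)$.

Call a function *$k$-explicit* if its bits can be ordered so that each bit satisfies, at all points, a $k$-rule whose circuit uses no output bits other than earlier ones. These *defining rules* determine the value at every point. A function of defect $k$ is $k$-explicit. To see this, order its bits as in the circuit of a full set containing them. The rule for a bit recomputes the at most $k$ preceding gates that are not outputs, and needs one more gate for the bit itself.

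The heuristic works in stages $k=0,1,\dots,S-1$. In stage $k$ it repeats the following steps.

1. Choose a $k$-explicit function $h$ that agrees with all answers so far. If there is none, end the stage.
2. For each $k$-rule that $h$ violates somewhere, query one point where $h$ violates it.
3. If all these answers agree with $h$, query an optimal point of $h$ and end the stage.

If $f(x)\ne h(x)$ in step 2, then $f$ violates a defining rule of $h$ at $x$. This rule held for $f$ at all points queried before the current iteration, because $f$ and $h$ agree there. So each rule plays this role at most once, and the stage makes at most $(R_k+1)^2$ queries.

If $f$ is $k$-explicit, the stage ends in step 3. The final $h$ satisfies every defining rule of $f$ everywhere, since otherwise $f$ would violate that rule at the point chosen in step 2. Hence $h=f$.

A function of defect $k$ thus costs $O(R_k^2)$ queries. By (2), $\sum_k\gamma^kR_k^2=O(m^6)$. We have proved the following.

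**Theorem 2.** *In Scenario 2, let $S\le2^n$ and $m\ge20S\log S$. Some deterministic heuristic has average runtime $O(m^6)$, while random search has average runtime at least $2^{n-2}$.*

For $s(n)=n$, function values of $\Theta(n\log n)$ bits thus give a gap between polynomial and exponential average runtime.

## 5 Every Circuit with Random Weights Is Easy

In Section 4 a typical function value displays the whole computation. In Scenario 3 a value may have $O(n)$ bits although the circuit has $n^{100}$ gates. The sum is taken in the real numbers, so the symmetry of Section 3 is not available either. Put
$$D=\lceil8S\log S\rceil,\qquad d=\min\{\,5\cdot2^nD^3,\ (2D)^{4\Delta+3}\,\}.$$

**Theorem 3 (Identification Theorem).** *For all $n\ge2$ and $s,\Delta\ge1$ there is a deterministic algorithm that makes $O(S^3\log^3S)$ queries and outputs a function $A\to\mathbb R$, with the following property. For every circuit $C$ with $s$ gates and depth at most $\Delta$, and every $W$-spread $w$, the output on $f_{C,w}$ equals $f_{C,w}$ at all points with probability at least $1-3Dd/W$.*

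A union bound over all competing circuits would require weights of about $s\log s$ bits. To avoid this, we base all decisions on whether certain polynomials in the function values are zero. With high probability the answers depend on the circuit alone. When no such test divides the remaining circuits evenly, we reconstruct the function for more than half of them at once.

We find vanishing polynomials by counting dimensions and then differentiate them along lines. This is the polynomial method of Dvir (2009), in the form used for the joints problem by Kaplan, Sharir, and Shustin (2010) and Quilodrán (2010). The use of products in Lemma 4 resembles the quadratic consistency test of Arora et al. (1998).

Let $\mathcal C$ be the set of circuits with $s$ gates and depth at most $\Delta$. Since $S\ge4$, we have $|\mathcal C|\le S^{4S}$ and $D+1<S^4$. Hence
$$|\mathcal C|\,(D+1)^S<2^D. \tag{3}$$
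Let $U_C\subseteq\mathbb R^A$ be the span of the nodes of $C$.

We take a variable $z_x$ for each $x\in A$, and write $z_X$ for the variables belonging to $X\subseteq A$. A real polynomial $\varphi$ is evaluated at a function $f$ by substituting $f(x)$ for $z_x$. It *vanishes on $C$* if $\varphi(u)=0$ for all $u\in U_C$, that is, if $\varphi(f_{C,w})$ is the zero polynomial in $w$. It is *small* if it has degree at most $d$ and involves at most $D^2+D$ variables.

A small polynomial *splits* a nonempty family $\mathcal D\subseteq\mathcal C$ if it vanishes on at least $1/4$ and at most $3/4$ of its circuits. The family is *irreducible* if no small polynomial splits it.

Until the end of the proof of Lemma 5, we fix an irreducible family $\mathcal D$. A small polynomial is *null* if it vanishes on more than $3/4$ of $\mathcal D$. Every other small polynomial vanishes on less than $1/4$ of $\mathcal D$ and is called *non-null*.

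**Lemma 2.** *Let $X\subseteq A$ with $|X|\le D^2+D$.*

*(a) For more than $3/4$ of the circuits $C\in\mathcal D$, all null polynomials in $z_X$ vanish on $C$.*

*(b) A product of non-null polynomials in $z_X$ is non-null if its degree is at most $d$.*

**Proof.** (a) A sum of two null polynomials in $z_X$ is small and vanishes on more than half of $\mathcal D$, so it is null. These polynomials therefore form a vector space. Those vanishing on a given circuit form a subspace. A real vector space is not a finite union of proper subspaces, so some null polynomial lies outside all of these subspaces that are proper. It vanishes on more than $3/4$ of $\mathcal D$, and for each of these circuits the subspace is the whole space.

(b) The ring $\mathbb R[w]$ has no zero divisors, so a product vanishes on $C$ only if a factor does. A product of two non-null polynomials thus vanishes on less than half of $\mathcal D$ and is non-null. The claim follows by induction. □

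**Lemma 3.** *There is a set $Q\subseteq A$ with $|Q|<D$ and the following property. For each $x\in A$ there are multilinear polynomials $a_x,b_x$ in $z_Q$ such that $b_x$ is non-null and $\rho_x:=b_xz_x-a_x$ is null.*

**Proof.** Among the sets of size at most $D$, choose a largest $Q$ such that no nonzero multilinear polynomial in $z_Q$ is null. The empty set has this property.

Suppose $|Q|=D$. The multilinear polynomials in $z_Q$ form a space of dimension $2^D$. For each circuit, $\varphi(f_{C,w})$ has degree at most $D$ in $w$, so vanishing on that circuit imposes at most $(D+1)^S$ linear conditions on $\varphi$. By (3), some nonzero $\varphi$ vanishes on all circuits, a contradiction.

For $x\in Q$ take $b_x=1$ and $a_x=z_x$. For $x\notin Q$, maximality gives a nonzero multilinear null polynomial $b_xz_x-a_x$. If $b_x$ were zero, then $a_x$ would be nonzero and null. Hence $b_x$ is nonzero, and therefore non-null. □

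Define the vector of polynomials
$$t_x=b_x\nabla a_x-a_x\nabla b_x .$$
Its entries $t_{x,i}$, $i\in Q$, have degree at most $2D$. We claim:
$$\text{if }\rho_x\text{ vanishes on }C,\text{ then}\quad b_x(u)^2\,v(x)=t_x(u)\cdot v|_Q\quad\text{for all }u,v\in U_C. \tag{4}$$
Indeed, differentiating $\rho_x(u+\tau v)=0$ at $\tau=0$ gives
$$b_x(u)v(x)+u(x)\,\nabla b_x(u)\cdot v|_Q=\nabla a_x(u)\cdot v|_Q .$$
Multiply by $b_x(u)$ and use $b_x(u)u(x)=a_x(u)$.

Lemma 3 predicts the value at each point for most circuits. This does not yet help with optimization, because each circuit might have its own exceptional points, as needle functions do. We use the gates to rule this out.

Consider a matrix of polynomials in $z_Q$ all of whose minors are small. A *leading minor* is a non-null minor of the largest possible order, where the minor of order 0 is 1.

Let $\Gamma$ be the matrix with rows $x\in A$, columns $(i,j)\in Q\times Q$, and entries $t_{x,i}t_{x,j}$. Its minors have degree at most $4D^3$. Fix a leading minor $\mu$, and let $P\subseteq A$ be its set of rows. Then $|P|\le D^2$, and
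$$\delta_0:=\mu\prod_{p\in P}b_p$$
is non-null of degree at most $5D^3$.

Call a circuit in $\mathcal D$ *tame* if all null polynomials in $z_{Q\cup P}$ vanish on it. By Lemma 2(a), more than $3/4$ of $\mathcal D$ is tame. Call a function $f$ *tame* if $\delta_0(f)\ne0$ and $f\in U_C$ for some tame $C$. The definitions imply three facts.

- **(T1)** Every null polynomial in $z_Q$ is zero at every tame function.
- **(T2)** Every non-null multiple of $\delta_0$ is nonzero at some tame function. This holds because it vanishes on less than $1/4$ of $\mathcal D$.
- **(T3)** Let $\nu$ be a leading minor of a matrix, and let $f$ be tame with $\nu(f)\ne0$. After evaluation at $f$, the rows and the columns belonging to $\nu$ are bases of the row space and the column space. This holds because all larger minors are zero by (T1).

For a function $f$ and a point $x$ with $b_x(f)\neq0$, define the linear form
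$$L_x(y)=\frac{t_x(f)\cdot y}{b_x(f)^2},\qquad y\in\mathbb R^Q .$$
If $\delta_0(f)\ne0$, put
$$T(f)=\{(L_p(y))_{p\in P}\mid y\in\mathbb R^Q\}\subseteq\mathbb R^P .$$
This space has dimension at most $D$.

For a subspace $K\subseteq\mathbb R^A$, let $K^2$ be the span of the pointwise products of two of its members. Let $K_0(f)$ be the span of the initial nodes, and let
$$K_{j+1}(f)=\{v\in K_j(f)^2 : v|_P\in T(f)\}.$$
All these spaces are determined by $f|_Q$.

**Lemma 4.** *Let $f$ be tame.*

*(a) $f\in K_\Delta(f)$.*

*(b) If $b_x(f)\ne0$, there are real numbers $\lambda_p$ such that $v(x)=\sum_{p\in P}\lambda_pv(p)$ for all $j$ and all $v\in K_j(f)$.*

**Proof.** (a) Let $f\in U_C$ with $C$ tame. For $p\in P$, the polynomial $\rho_p$ is null and involves only $z_{Q\cup P}$, so it vanishes on $C$. By (4), $v|_P\in T(f)$ for all $v\in U_C$. A gate with inputs $u,v$ is a linear combination of $1,u,v,uv$. By induction, $K_j(f)$ contains all nodes of $C$ of depth at most $j$.

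(b) Let $\xi$ be an initial node. It belongs to every $U_C$. By (4), the polynomial $b_x^2\,\xi(x)-t_x\cdot\xi|_Q$ vanishes on every circuit on which $\rho_x$ vanishes, so it is null. It involves only $z_Q$. Hence (T1) gives
$$L_x(\xi|_Q)=\xi(x), \tag{5}$$
and the same holds with any $p\in P$ in place of $x$.

Row $x$ of $\Gamma(f)$ is $b_x(f)^4$ times the list of coefficients of the bilinear form $L_x(y)L_x(y')$. By (T3), there are numbers $\lambda_p$ with
$$L_x(y)L_x(y')=\sum_{p\in P}\lambda_pL_p(y)L_p(y')\qquad\text{for all }y,y'\in\mathbb R^Q. \tag{6}$$

Write $\Lambda(v)=\sum_p\lambda_pv(p)$. Take $y'=(1,\dots,1)$ in (6) and apply (5) to the constant node. This shows that $\Lambda(u)=L_x(y)$ whenever $u|_P=(L_p(y))_{p\in P}$. Now (5) gives $\Lambda(\xi)=\xi(x)$ for the initial nodes, and (6) gives
$$\Lambda(uv)=\Lambda(u)\Lambda(v)\qquad\text{whenever }u|_P,\,v|_P\in T(f).$$

Every member of every $K_j(f)$ restricts to a member of $T(f)$. So if $\Lambda$ agrees with evaluation at $x$ on $K_j(f)$, it does so on $K_j(f)^2$, which contains $K_{j+1}(f)$. Part (b) follows by induction. □

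**Lemma 5.** *There is a non-null polynomial $\delta$ in $z_Q$, a multiple of $\delta_0$, with the following property. If $f$ is tame and $\delta(f)\ne0$, then $f$ is the only member of $K_\Delta(f)$ that agrees with $f$ on $P$.*

**Proof.** By Lemma 4(a), it suffices to make restriction to $P$ injective on $K_\Delta(f)$.

If $d=5\cdot2^nD^3$, take $\delta=\mu\prod_{x\in A}b_x$. Its degree is at most $4D^3+2^nD\le d$, so it is non-null by Lemma 2(b). Lemma 4(b) then applies at every point.

Now let $d=(2D)^{4\Delta+3}$. Put $d_j=5D^3(2D)^{4j}$, so that $d_\Delta\le d$. For $j=0,\dots,\Delta$ we construct a non-null multiple $\delta_j$ of $\delta_0$ and a matrix $G_j$ with row set $A$ and at most $D$ columns. Both $\delta_j$ and the entries of $G_j$ are polynomials in $z_Q$ of degree at most $d_j$. For every tame $f$ with $\delta_j(f)\ne0$ they will satisfy:

- the columns of $G_j(f)$ span $K_j(f)$;
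- if $j\ge1$, the restrictions of these columns to $P$ are linearly independent.

Then $\delta=\delta_\Delta$ proves the lemma. The columns of $G_0$ are the initial nodes.

Given $G_j$ with $j<\Delta$, let $G'$ consist of the at most $D^2$ pointwise products of two columns of $G_j$. For tame $f$ with $\delta_j(f)\ne0$, the space $K_{j+1}(f)$ consists of the vectors $G'(f)c$ for which some $y$ solves, at $f$, the homogeneous system
$$b_p^2\,(G'c)_p-t_p\cdot y=0\qquad(p\in P).$$
This system in $(c,y)$ has at most $D^2$ equations, at most $2D^2$ unknowns, and coefficients of degree at most $3d_j$. Its minors have degree at most $3D^2d_j$. Let $\nu$ be a leading minor.

For each column outside $\nu$, Cramer's rule supplies a vector whose entries are zero or signed minors. By (T3), these vectors span the solution space at every tame $f$ with $\nu(f)\ne0$. Multiply $G'$ by their $c$-parts and call the resulting matrix $G''$. Its columns span $K_{j+1}(f)$ whenever $f$ is tame and $\delta_j(f)\nu(f)\ne0$. It has at most $2D^2$ columns and entries of degree at most $4D^2d_j$, so its minors have degree at most $8D^4d_j$.

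Let $\nu'$ be a leading minor of $G''$, with order $k$ and row set $X$. The polynomial
$$\delta_j\,\nu\,\nu'\prod_{x\in X}b_x$$
has degree at most $d_j+3D^2d_j+8D^4d_j+2D^3\le d_{j+1}$. It is non-null by Lemma 2(b). By (T2), it is nonzero at some tame $f^*$.

By Lemma 4(b), the rows of $G''(f^*)$ indexed by $X$ are linear combinations of those indexed by $P$. Hence some minor $\nu''$ of order $k$ with all its rows in $P$ is nonzero at $f^*$. By (T1), $\nu''$ is non-null, so it is also a leading minor. Moreover $k\le\dim T(f^*)\le D$.

Let $G_{j+1}$ consist of the columns of $G''$ belonging to $\nu''$, and put $\delta_{j+1}=\delta_j\nu\nu''$. The two required properties follow from (T3). □

**Proof of Theorem 3.** For each nonempty family $\mathcal D\subseteq\mathcal C$, fix in advance a splitting polynomial or, if $\mathcal D$ is irreducible, the objects constructed above. The algorithm starts with $\mathcal D=\mathcal C$ and an empty list. While $\mathcal D\ne\emptyset$, it performs the applicable step.

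1. *If $\varphi$ is the splitting polynomial of $\mathcal D$:* query the points whose variables occur in $\varphi$. If $\varphi(f)=0$, keep the circuits on which $\varphi$ vanishes. Otherwise keep the others.
2. *If $\mathcal D$ is irreducible:* query $Q\cup P$. If $\delta(f)\ne0$ and exactly one member of $K_\Delta(f)$ agrees with $f$ on $P$, add that member to the list. In any case, delete from $\mathcal D$ all tame circuits on which $\delta$ does not vanish.

Step 1 removes at least a quarter of $\mathcal D$, and step 2 more than half. By (3), there are at most $1+\log_{4/3}|\mathcal C|\le3D$ steps. Each makes at most $D^2+D$ queries.

Afterwards, as long as the list contains two different functions, the algorithm queries a point where they differ and discards the functions that contradict the answer. This takes at most $3D$ queries. It outputs the remaining function, or zero if none remains. The total number of queries is $O(D^3)$, and the output is $f$ if $f$ was ever put on the list.

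Fix $C$. In the *ideal run*, every step 1 keeps the part that contains $C$. This run does not depend on $w$. Eventually it deletes $C$ in a step 2. At that step $C$ is tame and $\delta$ does not vanish on $C$.

Collect this $\delta$ and all earlier splitting polynomials of the ideal run that do not vanish on $C$. Substituting $f_{C,w}$ turns them into at most $3D$ fixed nonzero polynomials in $w$ of degree at most $d$. By the lemma of Schwartz (1980) and Zippel (1979), each is zero with probability at most $d/W$. The usual inductive proof of that lemma needs only independence and the bound $1/W$ on point probabilities.

Suppose that none of them is zero. A polynomial that vanishes on $C$ is always zero at $f_{C,w}$, so the actual run follows the ideal run until $C$ is deleted. At that step $f_{C,w}$ is tame and $\delta(f_{C,w})\ne0$. By Lemma 5, it is put on the list. □

## 6 A Converse of the ANFL Theorem

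Let $H^*$ be the heuristic that runs the algorithm of Theorem 3, queries an optimal point of its output, and then queries all remaining points. Put
$$W_0=15D^4\,4^n,\qquad\text{so that}\qquad\log W_0=2n+O(\log S).$$

**Corollary 2.** *In Scenario 3 the following statements hold for every choice of the opponent.*

*(a) If $W\ge W_0$, the expected runtime of $H^*$ is $O(S^3\log^3S)$, whatever the depth.*

*(b) If $\eta>0$ and $W\ge3D(2D)^{4\Delta+3}/\eta$, the runtime of $H^*$ is $O(S^3\log^3S)$ with probability at least $1-\eta$.*

*(c) The expected runtime of random search is at least $(1-n/W)\,2^{n-1}$.*

**Proof.** In (a), identification fails with probability at most $2^{-n}$, and a failure costs at most $2^n$ queries. Part (b) is immediate from Theorem 3.

For (c) we use the isolation argument of Mulmuley, Vazirani, and Vazirani (1987). Fix all weights except that of the variable $x_i$. Only one value of this weight makes the best points with $x_i=0$ and with $x_i=1$ equally good. Two different optimal points would cause such a tie for some $i$. Hence the optimal point is unique with probability at least $1-n/W$. □

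For polynomial size, logarithmic depth, and inverse polynomial $\eta$, part (b) needs weights of only $O(\log^2n)$ bits.

The ANFL theorem starts from a heuristic and finds hard functions close to any given function. We can now name one heuristic for which, close to any function with a small circuit, almost all functions of a simple kind are easy. The notions of closeness differ. The ANFL theorem changes few values arbitrarily, whereas we append low-order digits to all values.

**Corollary 3 (Converse ANFL Theorem).** *Let $H^*$ be the heuristic for $n$, $s$, and $\Delta=s$. Let $m$ be arbitrary, and let $f\in F_{n,m,s}$ be computed by the circuit $C$. For $w\in\{0,\dots,W_0-1\}^S$ put*
$$f_w=SW_0\cdot f+f_{C,w}.$$
*Then $f=\lfloor f_w/(SW_0)\rfloor$, so every optimal point of $f_w$ is optimal for $f$. For all but a fraction $2^{-n}$ of the vectors $w$, the runtime of $H^*$ on $f_w$ is $O(S^3\log^3S)$.*

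**Proof.** The first claim follows from $0\le f_{C,w}<SW_0$. The bits of $f$ are nodes of $C$, so $f\in U_C$. Hence $f_w=f_{C,w'+w}$ for a fixed vector $w'$. For uniform $w$, the vector $w'+w$ is $W_0$-spread, and Theorem 3 applies. □

The appended digits are computed from the circuit and random numbers, without solving the optimization problem. The corollary covers needle functions, trap functions, and all functions with small circuits produced by the ANFL construction.

## 7 Conclusions

When only evaluations are counted, a bound on circuit size can be worth an exponential factor on average. This holds for polynomial bounds on the number of AND gates as soon as the values have $\Theta(n)$ bits, and for polynomial bounds on the ordinary gate count when the values have $\Theta(S\log S)$ bits with a sufficient constant. The free appetizer conjecture is therefore false as a general statement about size restricted black box optimization.

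For weighted sums of nodes, no assumption on the structure of the circuit is needed. One heuristic is efficient on every circuit for all but an exponentially small fraction of the weight vectors with $2n+O(\log S)$ bits per weight.

Two questions remain open. We have not determined the average runtime in Scenario 2 when $m$ is much smaller than $s$. We also do not know whether weights of $O(\log S)$ bits suffice in Theorem 3 for circuits of arbitrary depth.
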